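# The Critical Width of Regularized Two-Layer ReLU Networks: an Exact Law in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a two-layer ReLU network with weight decay $\beta$ is equivalent to a convex program once the width reaches a critical value $m^*$, which is at most the sample size $n$. We determine $m^*$ to first order for Gaussian inputs in $\mathbb R^d$. If the labels come from a teacher of bounded norm with standard Gaussian noise, and $n/d$ is a large constant, then $m^*/n$ is close to
$$\Big(1-\frac{\beta}{b_*\sqrt{nd}}\Big)_+,\qquad b_*=\frac{\sqrt2\,\Gamma(3/4)}{\Gamma(1/4)}\approx0.478 .$$
The formula rests on a counting law, valid for $d\ll n\le d^{1+o(1)}$ and for a family of losses: the sparsest optimal network has one degree of freedom per neuron, up to a total error $o(n)$. As further consequences, (i) every minimum-norm interpolator of noisy labels has at least $(1-o(1))n$ neurons, so the Carathéodory bound is asymptotically attained, (ii) the in-sample prediction error can be read from the training error and the neuron count, and (iii) on elliptical inputs, the sparsest maximum-margin network has as many neurons as support vectors, up to $o(n)$.

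## 1 Introduction

Fix a data matrix $X\in\mathbb R^{n\times d}$, labels $y\in\mathbb R^n$ and $\sigma(t)=\max\{t,0\}$. At width $m$, training with weight decay is the problem
$$\mathcal P_m^*=\min_{u_j,\alpha_j}\ \frac12\Big\|y-\sum_{j=1}^m\sigma(Xu_j)\alpha_j\Big\|^2+\frac\beta2\sum_{j=1}^m\big(\|u_j\|^2+\alpha_j^2\big).\tag{1}$$
By $\beta=0$ we mean minimizing the squared norm of the weights among interpolating networks. Set
$$\mathcal P^*=\inf_m\mathcal P_m^*,\qquad m^*=\min\{m:\mathcal P_m^*=\mathcal P^*\}.$$

Pilanci & Ergen (2020) identified $\mathcal P^*$ with the value of a finite convex program. Wang, Lacotte & Pilanci (2022) proved that, for $m\ge m^*$, the solutions of that program generate all minimizers of (1). Below $m^*$, no network reaches the convex optimum. The size of $m^*$ therefore decides which networks the convex theory describes exactly.

Two counts suggest very different answers. Carathéodory's theorem treats a neuron as one coefficient and gives $m^*\le n$. But a neuron also has an adjustable direction, so of order $n/d$ neurons have enough parameters to fit the data. We show that on noisy Gaussian data the first count is the correct one, including its constant. The kinks of the ReLU hold the directions of the optimal neurons in place, and the network responds to a change of labels almost entirely through its outer weights.

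### 1.1 Prior and related work

The bounds $m^*\le n+1$ and $m^*\le n$ are representer theorems (Bach, 2017; Pilanci & Ergen, 2020). Mishkin & Pilanci (2023) and Kim, Mishkin & Pilanci (2025) describe the optimal set and its connectivity, with thresholds expressed through $m^*$. Kim & Pilanci (2024) study Gaussian inputs with $n\asymp d$. Their guarantee assumes a width of at least $m^*$, which they report to be far below $n$ in practice.

Finiteness and stability of the optimal support are studied by de Dios & Bruna (2020) and Del Grande, Brune & Carioni (2026). Very sparse optima occur for whitened data with $n\le d$ (Ergen & Pilanci, 2021), and nonconvex penalties can enforce sparsity (Nakhleh & Nowak, 2025). Bubeck et al. (2020) interpolate points in general position with $4\lceil n/d\rceil$ neurons with biases. They also fit random data approximately with $\tilde O(n/d)$ neurons of nearly optimal norm. None of these results determines the width of the exact optimum on random high-dimensional data.

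For the Lasso, the degrees of freedom equal the support size (Zou, Hastie & Tibshirani, 2007; Tibshirani & Taylor, 2012). For group penalties and continuous dictionaries, the motion of the atoms adds a term (Vaiter et al., 2017; Poon & Peyré, 2019). Poon & Peyré is the closest work. They give a divergence formula, show that it falls below the parameter count, and observe a large gap numerically for ReLU networks. Our Proposition 1 is a formula of the same kind. The main new result is that the added term is negligible.

Several ideas are borrowed. Proposition 3 is a stability argument of the type used for pseudogaps in glasses (Müller & Wyart, 2015). Lemma 1 adapts the Hermite perturbations of Bubeck et al. The constant $b_*$ comes from the ground-state formula for spherical spin glasses (Chen & Sen, 2017; Jagannath & Tobasco, 2017). Lemma 3 adapts the incremental constructions of Subag (2021) and Montanari & Zhou (2024).

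### 1.2 Summary of contributions

In Section 2, we split the degrees of freedom into $m^*$ and a term measuring how neurons slide inside their activation cones.

In Section 3, we exhibit two obstructions to sliding. One applies to neurons that lie close to many kinks, and the other to all remaining neurons.

In Section 4, we obtain the counting law (Theorem 1) and apply it to interpolation, risk estimation and classification.

In Section 5, we compute $m^*$ along the regularization path (Theorem 2).

### 1.3 Notations

The entries of $X$ are independent standard Gaussians, and its rows are $x_1,\dots,x_n$. We write
$$\gamma=n/d,\qquad \omega=\sqrt{nd},\qquad \|z\|_{p,n}=\Big(\frac1n\sum_i|z_i|^p\Big)^{1/p}.$$
Unmarked norms are Euclidean or operator norms. The letter $C$ denotes absolute constants.

Following Wang, Lacotte & Pilanci, the *trichotomy* of $u$ is $\operatorname{sign}(Xu)\in\{-,0,+\}^n$. Let $D(u)=\operatorname{diag}\mathbf 1(Xu>0)$. Let $P(u)$ be the orthogonal projection onto $\{x_i:x_i^\top u=0\}^\perp$, and set
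$$B(u)=D(u)XP(u).$$
This matrix depends only on the trichotomy, and $\sigma(Xu)=B(u)u$. Finally, define
$$V(z)=\min\Big\{\sum_j|a_j|:\ z=\sum_ja_j\sigma(Xu_j),\ \|u_j\|=1\Big\},\qquad V^*(\nu)=\max_{\|u\|=1}|\langle\nu,\sigma(Xu)\rangle|.$$
For $d\ge2$ these are almost surely dual norms, because kinks along distinct hyperplanes cannot cancel.

## 2 Sparsest optimal networks and their degrees of freedom

We treat several losses at once. Fix $b\ge0$ and closed intervals $I_i\ni0$ with nonempty interior. Put $\ell_i(r)=\sup_{t\in I_i}(tr-bt^2/2)$. After the usual rescaling of neurons, training at unrestricted width becomes
$$\Psi(y)=\min_z\ \sum_i\ell_i(y_i-z_i)+\omega V(z).\tag{2}$$
For $I_i=\mathbb R$, this is equivalent to (1) with $\beta=b\omega$. Half-lines with $b=0$ give hard margin constraints. Bounded intervals give the Huber, quantile and hinge losses. In each case, $m^*$ denotes the least number of neurons in an optimal network.

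Fenchel duality gives
$$\Psi(y)=\max\Big\{\langle\nu,y\rangle-\frac b2\|\nu\|^2:\ \nu_i\in I_i,\ V^*(\nu)\le\omega\Big\}.\tag{3}$$
Thus $\Psi$ is convex. For almost every $y$, the maximizer is $\nu=\nabla\Psi(y)$ and the Hessian $J=\nabla^2\Psi(y)\succeq0$ exists.

Write a network as $\hat y=\sum_ja_j\varphi_j$, where $a_j>0$, $\varphi_j=s_j\sigma(Xu_j)$, $s_j=\pm1$ and $\|u_j\|=1$. It is optimal exactly when
$$\langle\nu,\varphi_j\rangle=\omega\ \text{ for all }j,\qquad y_i-\hat y_i-b\nu_i\in N_{I_i}(\nu_i)\ \text{ for all }i,\tag{4}$$
where $N_{I_i}$ denotes the normal cone. In that case $\sum_ja_j=V(\hat y)$.

**Definition 1 (Degrees of freedom).** The *contact set* of an optimal network is $\mathcal A=\{i:y_i-\hat y_i=b\nu_i\}$. Among optimal networks with $m^*$ neurons, choose one with $|\mathcal A|$ maximal, and set
$$\mathrm{df}=|\mathcal A|-b\operatorname{tr}J.$$

For the squared loss, $\hat y=y-b\nu$, so $\mathrm{df}=\operatorname{div}\hat y$ is Stein's degrees of freedom. For interpolation, $\mathrm{df}=n$. For hard margins, it counts the samples on the margin.

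**Proposition 1.** *For almost every $y$, a network as in Definition 1 can be chosen so that, with $B_j=B(u_j)$ and $H=\omega^{-1}\sum_ja_jB_jB_j^\top$,*
$$B_j^\top\nu=s_j\omega u_j,\qquad \mathrm{df}=m^*+\operatorname{tr}(HJ),\qquad J^{1/2}HJ^{1/2}\preceq I.\tag{5}$$

From now on, "neuron" refers to this network. The term $\operatorname{tr}(HJ)\ge0$ is the contribution of the moving directions $u_j$. We will bound it neuron by neuron. The total weight in that sum is controlled by the next lemma.

**Lemma 1.** *Suppose $1\le\gamma\le d^{1/4}$. With probability tending to one as $d\to\infty$, we have $V(z)\le C\sqrt\gamma\,\|z\|_{6,n}$ for all $z\in\mathbb R^n$. Consequently, $V^*(\nu)\le\omega$ implies $\|\nu\|_{6/5,n}\le C$.*

## 3 Crowded and uncrowded neurons

We make the following assumption on the labels. It places no structure on the signal.

**Assumption A.** Conditionally on $X$ and the intervals $I_i$, the labels are independent, and each has a unimodal density bounded by $R\ge1$.

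Fix $\delta\in(0,1/10)$ and $c_0\in(0,1]$, and set
$$q=\lceil\delta d\rceil,\qquad \rho=\gamma^{-4/\delta},\qquad \tau=\frac{c_0\delta}{4\sqrt\gamma},\qquad M=\lceil\gamma^{3/4}\rceil.$$
*With high probability* means with probability tending to one as $\gamma\to\infty$, for fixed $\delta,c_0,R$, uniformly over $\gamma\le d^{\delta/32}$. In this range $d\to\infty$ and $\rho\ge d^{-1/8}$.

**Definition 2 (Crowded neurons).** A neuron is *crowded* if $|x_i^\top u_j|\le\rho$ for at least $d-q$ samples.

A crowded neuron is confined to a tiny region in most directions. If it slid at an appreciable speed, random labels would be very unlikely to place it there.

**Proposition 2.** *Under Assumption A, with high probability, every crowded neuron satisfies*
$$\operatorname{tr}(B_j^\top J'B_j)\le C\delta Tnd$$
*for all $T\ge1$ and all $J'$ with $0\preceq J'\preceq J$ and $\|J'\|\le T$.*

An uncrowded neuron has room to cross one kink without crossing any other. Dual feasibility then forces most kinks of the favorable sign to be far away.

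**Proposition 3.** *With high probability, every uncrowded neuron satisfies*
$$\#\{i:\ s_j\nu_i\ge c_0,\ |x_i^\top u_j|<\tau\}\le2d.$$

A typical slab of width $\tau$ contains of order $d\sqrt\gamma$ samples. Only a few well-separated slabs can nearly avoid a given positive fraction of the data.

**Proposition 4.** *With high probability, for every $G\subseteq[n]$ with $|G|\ge c_0n$, the set*
$$\big\{u\in\mathbb S^{d-1}:\ \#\{i\in G:|x_i^\top u|<\tau\}\le2d\big\}$$
*is covered by at most $2M$ balls of radius $\delta$ with centers on the sphere.*

There may still be many uncrowded neurons. However, their sliding is nearly confined to a subspace of $\mathbb R^n$ of dimension $O(Md)=o(n)$.

## 4 Counting the neurons of an optimal network

**Theorem 1.** *For every $\varepsilon>0$ and $R\ge1$, there are $\gamma_0,c>0$ such that the following holds whenever $\gamma_0d\le n\le d^{1+c}$. For every loss in (2), under Assumption A, we have $m^*\le\mathrm{df}$ almost surely, and*
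$$\mathbb E\big[(\mathrm{df}-m^*)\,\mathbf 1\{\|y\|_{8,n}\le R\}\big]\le\varepsilon n.$$

In the three corollaries below, $n/d\to\infty$ and $n=d^{1+o(1)}$.

### 4.1 Interpolation attains the Carathéodory bound

Since $\mathrm{df}=n$ for interpolation, the first consequence is immediate.

**Corollary 1.** *Suppose that Assumption A holds and $\mathbb P(\|y\|_{8,n}\le R)\to1$. For minimum-norm interpolation, $m^*/n\to1$ in probability.*

Every exact minimizer therefore has at least $(1-o(1))nd$ weights to satisfy $n$ constraints.

### 4.2 Estimating the risk from the width

**Corollary 2.** *Let $y=f+\xi$, where $\xi\sim N(0,I_n)$ is independent of $X$, $f$ is a function of $X$, and $\mathbb P(\|f\|_{8,n}\le R)\to1$. For any deterministic sequence $\beta>0$, the optimal fit of (1) at width $m\ge m^*$ satisfies*
$$\frac1n\|\hat y-f\|^2=\frac1n\|y-\hat y\|^2-1+\frac{2m^*}{n}+o_{\mathbb P}(1).$$

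This is Mallows' formula for linear regression, with each neuron counted as a single variable.

### 4.3 Neurons and support vectors

Let $t_i>0$ be i.i.d., with a fixed bounded unimodal density and a finite eighth moment. Assume that they are independent of $X$ and of the class labels $e_i\in\{\pm1\}$, which may depend on $X$. Consider the elliptical inputs $x_i/t_i$. This model includes multivariate Student distributions.

**Corollary 3.** *For maximum-margin classification of these inputs, some sparsest optimal network has at least $m^*$ samples on the margin, and none has more than $m^*+o_{\mathbb P}(n)$. If the class labels are independent uniform signs, independent of $X$, then $m^*$ is of order $n$ with probability tending to one.*

## 5 The critical width along the regularization path

Let $y=f+\xi$, with $\xi\sim N(0,I_n)$ independent of $X$. Here $f$ is the output of a deterministic teacher network of any width, with $\sum_j|\alpha_j|\|u_j\|\le R$. Define
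$$b_*=\frac1{\sqrt{2\pi}}\int_0^1(1-t^2)^{-1/4}\,dt=\frac{\sqrt2\,\Gamma(3/4)}{\Gamma(1/4)}.$$

**Theorem 2.** *Fix $b\ge0$ and take $\beta=b\sqrt{nd}$ in (1). Then*
$$\lim_{\gamma\to\infty}\ \limsup_{d\to\infty,\ n/d\to\gamma}\ \mathbb E\left|\frac{m^*}{n}-\Big(1-\frac b{b_*}\Big)_+\right|=0.$$

Approximate solutions usually give no control on the support of an exact solution. Theorem 1 removes this obstacle, because Stein's identity recovers $\mathrm{df}$ from an approximation of $\nu$. Such an approximation comes from the following matching certificates. In both lemmas, $\eta>0$ is arbitrary, $\gamma$ is fixed and sufficiently large given $\eta$, and the probability tends to one as $d\to\infty$.

**Lemma 2.** *Let $\bar\xi$ be the projection of $\xi$ orthogonal to the columns of $X$ and to the all-ones vector. Then $V^*(\bar\xi)\le(b_*+\eta)\omega$.*

**Lemma 3.** *There is $z$ with $\|z-\xi\|\le\eta\sqrt n$ and $V(z)\le(1/b_*+\eta)\sqrt\gamma$.*

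Exact and approximate optimality thus require very different widths. For $b>0$, sample $m$ optimal neurons with probabilities proportional to $a_j$, and give each the weight $V(\hat y)/m$. This is Maurey's argument. Since $V(\hat y)\le\|y\|^2/(2\beta)$, it gives
$$\mathcal P_m^*-\mathcal P^*\le\frac{\|X\|^2V(\hat y)^2}{2m}=O_{\mathbb P}\Big(\frac{n\gamma}{b^2m}\Big).$$
For large fixed $\gamma$ and $0<b<b_*$, a width independent of $n$ therefore comes within $\varepsilon n$ of the convex optimum. Closing the gap takes about $(1-b/b_*)n$ neurons.

The results concern exact global minimizers of networks without biases. We do not know whether Theorem 1 extends to all polynomial sample sizes. The main obstruction in our proof is the union bound over trichotomies in Proposition 2.

## Appendix A. Proofs of main results

We use Gaussian concentration, the Bernstein and Dudley inequalities, and two further standard facts (Vershynin, 2018).

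* The extreme singular values of a standard Gaussian $k\times d$ matrix, $k\le d$, have means in $[\sqrt d-\sqrt k,\sqrt d+\sqrt k]$.
* Over a class of VC dimension $v$, empirical frequencies differ from probabilities by at most $C\sqrt{v/n}+o_{\mathbb P}(1)$.

Throughout, we work on the event that $\|X\|\le3\sqrt n$ and $\|x_i\|=(1+o(1))\sqrt d$ uniformly in $i$. We also use the second-order Stein identity (Bellec & Zhang, 2021): for Lipschitz $F:\mathbb R^n\to\mathbb R^n$ and $\xi\sim N(0,I_n)$,
$$\mathbb E\big(\langle\xi,F(\xi)\rangle-\operatorname{div}F(\xi)\big)^2=\mathbb E\|F(\xi)\|^2+\mathbb E\operatorname{tr}\big((\nabla F(\xi))^2\big).\tag{6}$$

### A.1 Proof of Proposition 1

Let $P_{\mathcal A}$ be the coordinate projection onto $\mathcal A$. The vectors $P_{\mathcal A}\varphi_j$ are linearly independent. Otherwise, move the weights along a dependence, in a direction that decreases some weight. Conditions (4) persist until a weight vanishes or a new sample enters $\mathcal A$. Either event contradicts Definition 1.

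For fixed $X$ and fixed loss, all objects involved are semialgebraic in $y$. By definable choice and smooth cell decomposition (van den Dries, 1998), there is an open set of full measure on which:

* $\Psi$ is $C^2$ and the chosen network is $C^1$;
* $m^*$, $\mathcal A$, the signs $s_j$ and the trichotomies are locally constant.

We work on this set. For $i\notin\mathcal A$, the coordinate $\nu_i$ is an endpoint of $I_i$, so it is locally constant. Hence $J=P_{\mathcal A}J=JP_{\mathcal A}$.

The function $u\mapsto s_j\langle\nu,\sigma(Xu)\rangle-\omega\|u\|$ is maximized at $u_j$. Near $u_j$, on the range of $P(u_j)$, it equals $s_j\langle\nu,B_ju\rangle-\omega\|u\|$. Therefore $B_j^\top\nu=s_j\omega u_j$. It follows that $\varphi_j=B_jB_j^\top\nu/\omega$ and $\hat y=H\nu$.

Differentiating $\|B_j^\top\nu\|^2=\omega^2$ gives $J\varphi_j=0$. Differentiating $P_{\mathcal A}(y-b\nu-H\nu)=0$ gives
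$$Q:=\sum_jP_{\mathcal A}\varphi_j(\nabla a_j)^\top=P_{\mathcal A}-bJ-P_{\mathcal A}HJ.$$
The first expression shows that the range of $Q$ lies in the span of the $P_{\mathcal A}\varphi_j$. The second shows that $Q$ fixes these vectors. So $Q$ is a projection of rank $m^*$, and taking traces gives the second claim.

Finally, $JQ=0$ reads $J=bJ^2+JHJ$. Thus $JHJ\preceq J$, which implies the third claim. ∎

### A.2 Proof of Proposition 2

**Part 1: A small-ball estimate.** Condition on $X$ and the intervals. We claim that, for any fixed $n\times q$ matrix $O$ with orthonormal columns and any $r>0$,
$$\mathbb E\big[\det(O^\top JO)\,\mathbf 1\{\|O^\top\nu\|\le r\}\big]\le\big(CRr\sqrt n/q\big)^q.\tag{7}$$

On a fiber $y_0+\operatorname{range}O$, the map $h\mapsto O^\top\nu(y_0+Oh)$ is the gradient of a convex function. It is injective on the smooth points where $O^\top JO\succ0$, since two points with equal gradients are joined by a segment on which the function is affine. By change of variables, the integrand in (7) has integral over the fiber at most the volume of a $q$-ball of radius $r$. This volume is at most $(Cr/\sqrt q)^q$.

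By the layer-cake formula, a unimodal density bounded by $R$ is a mixture of uniform laws on intervals whose length $L$ satisfies $\mathbb E[1/L]\le R$. We may thus condition on $y$ being uniform in a box with independent side lengths $L_i$. The projection of this box onto $(\operatorname{range}O)^\perp$ is a zonotope of volume
$$\sum_{|S|=q}|\det O_S|\prod_{i\notin S}L_i,$$
where $O_S$ consists of the rows indexed by $S$. Divide by $\prod_iL_i$ and average over the lengths. By Cauchy–Schwarz and Cauchy–Binet, the result is at most $R^q\binom nq^{1/2}$. This proves (7).

**Part 2: Submatrices of the data.** For $|N|=d-q$, let $Z$ be the Euclidean norm of the vector of the $q$ smallest singular values of $X_N$. It is $1$-Lipschitz in $X_N$, and
$$\mathbb EZ\ge\sqrt q\big(\sqrt d-\sqrt{d-q}\big)\ge q^{3/2}/(2\sqrt d).$$
So $Z\ge q^{3/2}/(4\sqrt d)$ except with probability $e^{-q^3/(32d)}$. There are at most $n^d$ sets $N$. With high probability, every $X_N$ therefore has at least $d-2q$ singular values of size at least $\delta\sqrt d/4$. Let $U_N$ be the projection onto its top $d-2q$ right singular vectors.

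**Part 3: A union bound.** For a trichotomy with matrix $B$ and a set $N$ as above, let $O_{B,N}$ collect the left singular vectors of $BU_N$ whose singular values are at least $\delta\sqrt n$. An arrangement of $n$ hyperplanes in $\mathbb R^d$ has at most $\sum_{k\le d}2^k\binom nk\le(2e\gamma)^d$ faces. Hence there are at most $(C\gamma^2)^d$ pairs $(B,N)$.

Call a pair *bad* if $\|O_{B,N}^\top\nu\|\le4\rho\sqrt d/\delta^2$ and $O_{B,N}^\top JO_{B,N}$ has at least $q$ eigenvalues of size at least $\delta$. For a bad pair, the principal $q\times q$ minors sum to at least $\delta^q$. There are at most $2^d$ such minors. By (7) and Markov's inequality, a bad pair exists with probability at most
$$(C\gamma^2)^d\big(CR\rho\sqrt\gamma\,\delta^{-4}\big)^q\le(C/\gamma)^d$$
for large $\gamma$.

**Part 4: Conclusion.** Assume that no pair is bad. For a crowded neuron, let $N$ consist of $d-q$ samples with $|x_i^\top u_j|\le\rho$. Part 2 gives $\|U_Nu_j\|\le4\rho/\delta$. By (5), $\|(B_jU_N)^\top\nu\|\le4\omega\rho/\delta$. Hence $O=O_{B_j,N}$ satisfies $\|O^\top\nu\|\le4\rho\sqrt d/\delta^2$.

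The pair is not bad and $J'\preceq J$, so $\operatorname{tr}(O^\top J'O)\le qT+\delta d$. We bound separately the contributions of $B_j(I-U_N)$, of the small singular values of $B_jU_N$, and of its large ones:
$$\operatorname{tr}(B_j^\top J'B_j)\le18qnT+\delta^2ndT+9n(qT+\delta d)\le C\delta Tnd.\qquad∎$$

### A.3 Proof of Proposition 3

**Part 1: Most kinks can be crossed alone.** For $|N|<d-q$, let $P_N$ project onto $\{x_l:l\in N\}^\perp$. Call $i\notin N$ *regular* if
$$\|P_Nx_i\|^2\ge q/2\qquad\text{and}\qquad\max_{l\ne i}|x_l^\top P_Nx_i|\le\rho d.$$
Set $k=\lceil\sqrt d\rceil$. We claim that, with high probability, every $N$ has at most $3k$ irregular indices.

Condition on $X_N$. The first inequality fails for $k$ indices with probability at most $(ne^{-q/16})^k$.

For the second inequality, join $i,l\notin N$ by an edge when $|x_l^\top P_Nx_i|>\rho d$. If $2k$ vertices are not isolated, the graph contains a forest with $k$ edges. Order these edges so that each introduces a new vertex. Given the earlier vertices and the other endpoint, whose squared norm is at most $2d$, an edge is present with probability at most $2e^{-\rho^2d/4}$. Such a forest thus exists with probability at most
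$$\big(2n^2e^{-\rho^2d/4}\big)^k\le e^{-d^{5/4}/5}.$$
Both bounds survive a union over at most $n^d$ sets $N$.

**Part 2: Crossing one kink.** Let $u=u_j$ be uncrowded, and take $N=\{l:|x_l^\top u|\le\rho\}$. Let $i$ be regular with $s_j\nu_i\ge c_0$, and put
$$v=-\frac{c_0}{\omega}\operatorname{sign}(x_i^\top u)\,P_Nx_i.$$
We have $x_l^\top v=0$ for $l\in N$, and $|x_l^\top v|\le\rho<|x_l^\top u|$ for $l\notin N\cup\{i\}$. Only sample $i$ can change sign, and $u+v$ lies in the range of $P(u)$. By (5),
$$s_j\langle\nu,\sigma(X(u+v))\rangle=\omega(1+u^\top v)+s_j\nu_i\Big(\frac{c_0}{\omega}\|P_Nx_i\|^2-|x_i^\top u|\Big)_+.$$
Dual feasibility bounds the left side by $\omega\|u+v\|\le\omega(1+u^\top v+\|v\|^2/2)$. Rearranging gives
$$|x_i^\top u|\ge\frac{c_0\|P_Nx_i\|^2}{2\omega}\ge\tau.$$
The set in the proposition therefore has at most $|N|+3k\le2d$ elements. ∎

### A.4 Proof of Proposition 4

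If no such cover exists, the set contains $u_1,\dots,u_M$ with $\|u_j\pm u_l\|>\delta$ for $j\ne l$. We claim that, for any such vectors and large $\gamma$, the union of the slabs $\{x:|x^\top u_j|<\tau\}$ has Gaussian measure at least $1-c_0/4$.

The claim suffices. Unions of $M$ slabs have VC dimension $O(Md\log M)=o(n)$ (Blumer et al., 1989). With high probability, every such union then contains at least $(1-c_0/2)n$ samples, and so at least $c_0n/2$ samples of $G$. But it contains at most $2dM=o(n)$ of them.

To prove the claim, fix $\vartheta>0$. Let $E$ be spanned by the eigenvectors of $M^{-1}\sum_ju_ju_j^\top$ with eigenvalues above $\vartheta$, so that $\dim E<1/\vartheta$. Let $v_j$ be the component of $u_j$ orthogonal to $E$. Then
$$\sum_{j,l}(v_j^\top v_l)^2\le\vartheta M^2.$$
The indices with $\|v_j\|<\delta/4$ have $\delta/2$-separated projections onto $E$, so there are at most $(5/\delta)^{1/\vartheta}$ of them. Discard them. For large $\gamma$, at least $M/2$ indices remain. Their correlations $r_{jl}=v_j^\top v_l/(\|v_j\|\|v_l\|)$ satisfy $\sum_{j,l}|r_{jl}|\le16\delta^{-2}\sqrt\vartheta M^2$.

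Let $g\sim N(0,I_d)$ have projection $g_0$ onto $E$. Let $Z$ count the remaining slabs that contain $g$. By Markov's inequality, with probability at least $1-c_0/8$, half of the remaining indices satisfy $|g_0^\top u_j|\le4/\sqrt{c_0}$. On this event,
$$\mathbb E[Z\mid g_0]\ge c_1M\tau,$$
where $c_1>0$ depends only on $\delta$ and $c_0$.

Now consider two distinct slabs. If $|r_{jl}|\le1/2$, the standard bivariate normal density differs from the product density by at most $C|r_{jl}|$. The conditional covariance of the two indicators is then at most $C|r_{jl}|\tau^2/\delta^2$. If $|r_{jl}|>1/2$, its expectation is at most the measure of the intersection. By the separation of $u_j$ from $\pm u_l$, that measure is at most $C\tau^2/\delta$. Therefore
$$\mathbb E\operatorname{Var}(Z\mid g_0)\le M\tau+C\delta^{-4}\sqrt\vartheta\,M^2\tau^2.$$
Chebyshev's inequality gives
$$\mathbb P(Z=0)\le\frac{c_0}8+\frac1{c_1^2}\Big(\frac1{M\tau}+C\delta^{-4}\sqrt\vartheta\Big).$$
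Choose $\vartheta$ small and then $\gamma$ large. Since $M\tau\to\infty$, the claim follows. ∎

### A.5 Proof of Theorem 1

Proposition 1 gives $0\le\mathrm{df}-m^*=\operatorname{tr}(HJ)$, and this quantity is at most $n$. Fix $T\ge1$ and $\delta$, to be chosen last. The constant $c_0=c_0(\delta,R)$ is specified in Part 2.

We work on the event where $\|y\|_{8,n}\le R$ and the conclusions of Lemma 1 and Propositions 2–4 hold. Since $\ell_i\ge0$ and $\ell_i(0)=0$,
$$\omega V(\hat y)\le\Psi(y)\le\omega V(y)\le CRn.\tag{8}$$

**Part 1: Removing a subspace.** Let $n_T$ count the eigenvalues of $J$ above $T$. For a subspace $W$, let $\Pi$ project orthogonally to $J^{1/2}W$ and to the eigenvectors of those eigenvalues. The matrix $J'=J^{1/2}\Pi J^{1/2}$ satisfies
$$0\preceq J'\preceq J,\qquad\|J'\|\le T,\qquad J'W=0.$$
Because $J^{1/2}HJ^{1/2}\preceq I$,
$$\operatorname{tr}(HJ)\le n_T+\dim W+\frac1\omega\sum_ja_j\operatorname{tr}(B_j^\top J'B_j).\tag{9}$$
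If $\omega V(\hat y)\le\delta n$, take $W=\{0\}$. Since $\|B_j\|_F^2\le2nd$, the last term is at most $2\delta Tn$. In Parts 2 and 3 we assume instead that $\omega V(\hat y)>\delta n$.

**Part 2: The dual solution has many entries of each sign.** We have $\langle\nu,y\rangle\ge\Psi(y)>\delta n$. Hölder's inequality and Lemma 1 give
$$\delta/R\le\|\nu\|_{8/7,n}\le\|\nu\|_{1,n}^{1/4}\|\nu\|_{6/5,n}^{3/4}\le C\|\nu\|_{1,n}^{1/4}.$$
Averaging the dual constraint over $u\sim N(0,I_d)$ gives $\big|\sum_i\nu_i\|x_i\|\big|\le C\omega\sqrt d$. Hence $\sum_i\nu_i=o(n)$.

The positive and negative parts of $\nu$ thus both have $\|\cdot\|_{1,n}$-norm at least some $c_2(\delta,R)>0$. With $G_\pm=\{i:\pm\nu_i\ge c_0\}$, Hölder's inequality yields
$$c_2\le c_0+C(|G_\pm|/n)^{1/6}.$$
For sufficiently small $c_0$, we obtain $|G_\pm|\ge c_0n$.

**Part 3: Summing over neurons.** By Propositions 3 and 4, each uncrowded neuron lies within $\delta$ of one of at most $4M$ unit vectors $w$. Let $W$ be the sum of the ranges of the matrices $D(w)X$. Then $\dim W\le4Md$.

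If $\|u-w\|\le\delta$, the two associated half-spaces differ on a set of Gaussian measure at most $\delta/2$. By the VC bound, with high probability $D(u)$ and $D(w)$ differ in at most $\delta n$ entries, for all such pairs. Since $J'W=0$, each uncrowded neuron satisfies
$$\operatorname{tr}(B_j^\top J'B_j)\le T\|(D(u_j)-D(w))X\|_F^2\le2\delta Tnd.$$
Proposition 2 handles the crowded neurons. Using (8) and (9), in both cases of Part 1 we obtain
$$\mathrm{df}-m^*\le n_T+4Md+CR\delta Tn.\tag{10}$$

**Part 4: Large eigenvalues.** The coordinate $\nu_i$ is nondecreasing in $y_i$. Integrating in $y_i$ against a density bounded by $R$ gives
$$\mathbb E\big[J_{ii}\mathbf 1\{|\nu_i|<\sqrt T\}\big]\le2R\sqrt T.$$
By eigenvalue interlacing,
$$n_T\le\#\{i:|\nu_i|\ge\sqrt T\}+\frac1T\sum_iJ_{ii}\mathbf 1\{|\nu_i|<\sqrt T\}.$$
By Lemma 1, the first term is at most $Cn/\sqrt T$. The expectation of $n_T$ on our event is therefore at most $CRn/\sqrt T$.

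Combining this with (10), the expectation in the theorem is at most
$$n\big(CR/\sqrt T+CR\delta T+4M/\gamma+o(1)\big),$$
where $o(1)$ accounts for the exceptional events. Choose $T$ large, then $\delta$ small, then $\gamma_0$ large, and set $c=\delta/32$. ∎

### A.6 Proofs of Corollaries 2 and 3

For the squared loss, $y-\hat y$ is the projection of $y$ onto a convex set containing the origin. So $\hat y$ is $1$-Lipschitz in $y$ and $\|\hat y\|\le\|y\|$. Applying (6) conditionally on $X$ gives $\langle\xi,\hat y-f\rangle=\mathrm{df}+O_{\mathbb P}(\sqrt n)$. Corollary 2 now follows from Theorem 1 and the identity
$$\|\hat y-f\|^2=\|y-\hat y\|^2-\|\xi\|^2+2\langle\xi,\hat y-f\rangle.$$

For Corollary 3, homogeneity turns the margin constraint at $x_i/t_i$ into $e_i\hat y_i\ge t_i$. This is (2) with $y_i=e_it_i$, $I_i=e_i[0,\infty)$ and $b=0$. Assumption A holds, and $\mathcal A$ is the set of samples on the margin. Theorem 1 gives the first claim.

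For uniform signs, Rademacher contraction and concentration give $V^*(e)\le3\omega$ with probability tending to one. Then
$$\sum_it_i\le\langle e,\hat y\rangle\le3\omega V(\hat y).$$
Part 2 of A.5 thus applies for a small fixed $\delta$. It gives at least $c_0n$ nonzero entries of $\nu$, and all of them belong to $\mathcal A$. ∎

### A.7 Proof of Theorem 2

The labels satisfy Assumption A, and $\|y\|_{8,n}$ is bounded by a constant with probability tending to one. By Theorem 1, it suffices to find the limit in probability of $\mathrm{df}/n\in[0,1]$. For $b=0$ this ratio equals $1$.

Let $b>0$ and $\lambda=\min\{1/b,1/b_*\}$. Below, $o(1)$ vanishes in probability as $d\to\infty$, then $\gamma\to\infty$, then $\eta\to0$.

By Lemma 2, $\nu_0=\lambda b_*(b_*+\eta)^{-1}\bar\xi$ is feasible in (3). Moreover, $\|\xi-\bar\xi\|^2=o(n)$ and $|\langle\nu_0,f\rangle|\le R\omega=o(n)$. The dual value of $\nu_0$ is therefore $n(\lambda-b\lambda^2/2+o(1))$.

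Take $z$ from Lemma 3 and insert $f+(1-b\lambda)z$ in (2). This gives
$$\frac{\Psi(y)}n\le\frac{1-b\lambda}{b_*}+\frac{b\lambda^2}2+o(1)=\lambda-\frac{b\lambda^2}2+o(1).$$
The dual objective is $b$-strongly concave, so $\|\nu-\nu_0\|^2=o(n)$. Hence $\langle\xi,\nu\rangle/n=\lambda+o(1)$.

The map $y\mapsto\nu$ is $1/b$-Lipschitz and $\|\nu\|\le\|y\|/b$. By (6), $\operatorname{tr}J=\langle\xi,\nu\rangle+O_{\mathbb P}(\sqrt n)$. We conclude that $\mathrm{df}/n\to1-b\lambda=(1-b/b_*)_+$. ∎

## Appendix B. Proofs of intermediate results

### B.1 Proof of Lemma 1

**Part 1: Vectors with no large entries.** Let $\mathcal N(a)=\sqrt\gamma\|a\|_{4,n}+\|a\|_\infty$. We first prove that $V\le C\mathcal N$.

Put $\bar x_i=x_i/\|x_i\|$ and $r_{il}=\bar x_i^\top\bar x_l$. With probability tending to one, for every $i$,
$$\max_{l\ne i}|r_{il}|\le\mu:=C\sqrt{\frac{\log d}d},\qquad\sum_lr_{il}^2\le C\gamma,\qquad\sum_{l\ne i}r_{il}^4\le\frac{Cn}{d^2}.$$
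For the last bound, condition on $x_i$. A fourth-moment inequality shows that $\sum_{l\ne i}(x_l^\top\bar x_i)^4>4n$ has probability $O(n^{-2})$. Note also that $n\mu^3\to0$ and $\gamma\mu\to0$.

Suppose that $\mathcal N(a)\le c$, where $c$ is a small absolute constant. Then $\|a\|^2\le c^2d$, and Cauchy–Schwarz gives $\sum_{l\ne i}a_l^2r_{il}^2\le Cc^2$. Let $g\sim N(0,I_d)$ and define
$$Z_i=\bar x_i^\top g,\qquad p(t)=\frac{3t-t^3}{\sqrt6},\qquad v=\sum_la_lp(Z_l)\bar x_l.$$
The Hermite identities give $\mathbb E\,p(Z_i)p(Z_l)=r_{il}^3$ and $\mathbb E\,p'(Z_i)p'(Z_l)=3r_{il}^2$. Also $\kappa:=\mathbb E[p(Z_i)\operatorname{sign}Z_i]>0$. Since $\mathbb E\|v\|^2\le(1+n\mu^4)\|a\|^2\le d$, the vector
$$\tilde a=\frac1{2\kappa\sqrt d}\,\mathbb E\big[\,|X(g+v)|-|X(g-v)|\,\big]$$
satisfies $V(\tilde a)\le C$.

We compare $\tilde a$ with $a$. Write $\bar x_i^\top v=a_ip(Z_i)+W_i$, so that $\mathbb EW_i^2\le(1+n\mu^3)Cc^2$. Let $\bar W_i$ be the conditional mean of $W_i$ given the component of $g$ orthogonal to $\bar x_i$. The Gaussian Poincaré inequality in the direction $\bar x_i$ gives
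$$\mathbb E(W_i-\bar W_i)^2\le\mathbb E\Big(\sum_{l\ne i}a_lr_{il}^2p'(Z_l)\Big)^2\le C\gamma\sum_{l\ne i}a_l^2r_{il}^4\le C\gamma\mu^2=o(1/\gamma).$$

The function $F(z,w)=|z+w|-|z-w|$ is odd in $z$, and $\partial_wF=2\operatorname{sign}(z)\mathbf 1\{|w|<|z|\}$. Since $\bar W_i$ is independent of $Z_i$, we have $\mathbb EF(Z_i,\bar W_i)=0$. Therefore
$$\mathbb EF(Z_i,\bar x_i^\top v)=o(\gamma^{-1/2})+2\int_0^{a_i}\mathbb E\Big[p(Z_i)\operatorname{sign}(Z_i)\mathbf 1\{|tp(Z_i)+W_i|<|Z_i|\}\Big]dt.$$
The variable $tp(Z_i)+W_i$ has $L^2$ norm at most $Cc$. For small $c$, the integrand is thus within $\kappa/10$ of $\kappa$. It follows that
$$|\tilde a_i-a_i|\le|a_i|/5+o(\gamma^{-1/2}),$$
uniformly in $a$ and $i$. Hence $\mathcal N(a-\tilde a)\le c/2$. Rescaling the remainder and iterating gives $V(a)\le C$.

**Part 2: A crude Euclidean bound.** By duality, Part 1 implies $\|\nu\|_1\le C\sqrt\gamma\,V^*(\nu)$ for every $\nu$. Also $\|X^\top\nu\|\le2V^*(\nu)$.

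Let $k=\lceil c'd/\gamma\rceil$, with $c'$ a small absolute constant. By a union bound, with probability tending to one, every set of $k$ rows of $X$ has all its singular values in $[\sqrt d/2,2\sqrt d]$. As in Candès, Romberg & Tao (2006), sort the entries of $\nu$ by decreasing modulus into blocks $\nu^{(0)},\nu^{(1)},\dots$ of size $k$. Then
$$\sum_{j\ge1}\|\nu^{(j)}\|\le\frac{\|\nu\|_1}{\sqrt k},\qquad\frac{\sqrt d}2\|\nu^{(0)}\|\le\|X^\top\nu\|+2\sqrt d\,\frac{\|\nu\|_1}{\sqrt k}.$$
Thus $\|\nu\|\le C\gamma V^*(\nu)/\sqrt d$. Equivalently, $V(z)\le C\gamma^{3/2}\|z\|_{2,n}$.

**Part 3: Conclusion.** Let $\|z\|_{6,n}=1$. Apply Part 1 to the entries of modulus at most $\sqrt\gamma$. The remaining vector has $\|\cdot\|_{2,n}$-norm at most $1/\gamma$, and Part 2 applies to it. Each piece costs at most $C\sqrt\gamma$. The last assertion of the lemma follows by duality, since $\sqrt\gamma\,\omega=n$. ∎

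### B.2 Proof of Lemma 2

We use two cited results.

* *Gaussian comparison* (Chatterjee, 2005). If two centered Gaussian vectors in $\mathbb R^N$ have increment variances that differ by at most $\Delta$, their expected maxima differ by at most $\sqrt{\Delta\log N}$.
* *Ground-state formula* (Chen & Sen, 2017; Jagannath & Tobasco, 2017). Let $\mathsf k$ be an even polynomial with nonnegative coefficients and $\mathsf k(0)=0$. The centered Gaussian field $Y$ on $\mathbb S^{d-1}$ with covariance $\mathsf k(u^\top v)$ satisfies
$$\lim_{d\to\infty}\frac{\mathbb E\max Y}{\sqrt d}=\inf_\phi\ \frac12\int_0^1\Big(\mathsf k''\phi+\frac1\phi\Big).$$
The infimum is over positive, continuous, nonincreasing, concave $\phi$ on $[0,1]$.

Let $\sigma_0(t)=|t|/2-(2\pi)^{-1/2}$. For unit $u$, we have $\langle\bar\xi,\sigma(Xu)\rangle=\langle\bar\xi,\sigma_0(Xu)\rangle$. Condition on $X$. By Jensen's inequality, the expected maximum of this field is at most that of $Y_u=\langle\xi,\sigma_0(Xu)\rangle$.

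Define $\mathsf k(u^\top v)=\mathbb E\,\sigma_0(x^\top u)\sigma_0(x^\top v)$. This is an even power series with nonnegative coefficients, with
$$\mathsf k(0)=0,\qquad\mathsf k''(t)=\frac1{2\pi\sqrt{1-t^2}}.$$
Let $\mathsf k_P$ be its truncation at degree $P$. The function $\phi=(\mathsf k'')^{-1/2}+\epsilon=\sqrt{2\pi}(1-t^2)^{1/4}+\epsilon$ is admissible in the ground-state formula. Since $\mathsf k_P''\le\mathsf k''$, letting $\epsilon\to0$ shows that the limit for $\mathsf k_P$ is at most $\int_0^1\sqrt{\mathsf k''}=b_*$.

Take a $\vartheta$-net of the sphere with at most $(3/\vartheta)^d$ points. By Dudley's inequality, restricting $Y$ to the net lowers its expected maximum by at most $C\omega\vartheta\sqrt{\log(3/\vartheta)}$. By Bernstein's inequality, for large $\gamma$ and with probability tending to one, the covariance of $Y$ on the net differs from $n\mathsf k_P$ by at most
$$n\Big(C\sqrt{\log(3/\vartheta)/\gamma}+\mathsf k(1)-\mathsf k_P(1)\Big).$$
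Choose $\vartheta$ small, and then $P$ and $\gamma$ large. Gaussian comparison gives $\mathbb E[\max Y\mid X]\le(b_*+\eta/2)\omega$.

Finally, $\max_u\langle\bar\xi,\sigma(Xu)\rangle$ is $3\sqrt n$-Lipschitz in $\xi$, and $\sqrt n=o(\omega)$. Concentration and the symmetry $\xi\mapsto-\xi$ complete the proof. ∎

### B.3 Proof of Lemma 3

**Part 1: A scalar construction.** Let $\zeta_1,\dots,\zeta_K$ be independent standard Gaussians, and set $S_k=K^{-1/2}\sum_{l\le k}\zeta_l$. Let $p_k$ be the density of $N(0,1-(k-1)/K)$. Define
$$\psi_k=\frac{p_k(S_{k-1})}{\|p_k(S_{k-1})\|_{L^2}},\qquad U=\frac1{\sqrt K}\sum_{k<K}\zeta_k\psi_k.$$
Gaussian integration by parts gives
$$b_K:=\mathbb E\big[U\mathbf 1\{S_K>0\}\big]=\frac1K\sum_{k<K}\|p_k(S_{k-1})\|_{L^2}.$$
With $t=(k-1)/K$, we have $\mathbb E\,p_k(S_{k-1})^2=(2\pi\sqrt{1-t^2})^{-1}$. Hence $b_K\to b_*$. Fix $K$ with $1/b_K\le1/b_*+\eta$.

**Part 2: Revealing the data.** Condition on $\xi$. We maintain subspaces $\mathcal V\subset\mathbb R^d$ and $\mathcal W\subset\mathbb R^n$ of bounded dimension, initially zero, with $X^\top\mathcal W\subseteq\mathcal V$. Only $X|_{\mathcal V}$ and $X^\top|_{\mathcal W}$ have been revealed. The block of $X$ from $\mathcal V^\perp$ to $\mathcal W^\perp$ is therefore conditionally standard Gaussian. Two operations preserve these properties.

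* (a) Choose a unit vector $v\perp\mathcal V$ from the revealed information, and add it to $\mathcal V$. Then $Xv=P_{\mathcal W^\perp}\zeta$.
* (b) Given a known vector $w$, let $\hat w$ be its normalized projection onto $\mathcal W^\perp$. Set $\chi=\|P_{\mathcal V^\perp}X^\top\hat w\|$ and $v=P_{\mathcal V^\perp}X^\top\hat w/\chi$. Add $\hat w$ to $\mathcal W$ and $v$ to $\mathcal V$. Then $\chi=(1+o_{\mathbb P}(1))\sqrt d$ and $Xv=\chi\hat w+P_{\mathcal W^\perp}\zeta$.

In each operation, after enlarging the probability space, $\zeta\sim N(0,I_n)$ is independent of the past. Removing the projection in front of $\zeta$ changes the vector by $O_{\mathbb P}(1)$.

A *run* with sign $s\in\{\pm1\}$ starts with (a), producing $v_1$ and $\zeta_1$. For $k<K$, it applies (b) to the coordinatewise product $w_k=s\,\xi\,\zeta_k\psi_k$, producing $v_{k+1}$ and $\zeta_{k+1}$. The quantities of Part 1 are evaluated coordinatewise.

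Perform $L$ runs of each sign in succession, where $L$ is fixed. Each $w_k$ contains a new centered factor $\zeta_k$. By the law of large numbers, the vectors $w_k/\sqrt n$ from all runs are asymptotically orthonormal. So each run produces a unit vector $u=K^{-1/2}\sum_kv_k$ with
$$\big\|Xu-\big(S_K+s\gamma^{-1/2}\xi U\big)\big\|=o_{\mathbb P}(\sqrt n).$$

**Part 3: Averaging.** Set
$$z=\frac{\sqrt\gamma}{2Lb_K}\sum_{\text{runs}}s\,\sigma(Xu),$$
so that $V(z)\le\sqrt\gamma/b_K$. By the law of large numbers, $\|z-\xi\|^2/n$ converges to the mean squared error of the corresponding scalar estimator. Given the scalar $\xi$, its runs are independent. Its expected conditional variance is therefore $O_K(\gamma/L)$. Its conditional mean is
$$\frac{\sqrt\gamma}{2b_K}\,\mathbb E\Big[\sigma\big(S_K+\gamma^{-1/2}\xi U\big)-\sigma\big(S_K-\gamma^{-1/2}\xi U\big)\,\Big|\,\xi\Big].$$
By dominated convergence, this tends to $\xi$ in $L^2$ as $\gamma\to\infty$. Choose $\gamma$ large and then $L$ large. ∎
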